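# Communication versus Computation across Channel Gains: A Sum Rule for Gaussian Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Lim and Gastpar showed that a good code for computing $X_1+X_2$ over the real two-user Gaussian channel cannot serve for multiple access over $X_1+X_2+Z$, however weak the noise. We ask at how many gains $c$ a single code can fail in this way over $X_1+cX_2+Z$. Let $\Delta(c)$ be the equivocation rate, in nats, that persists as the noise vanishes. For any two codebooks of power $P$, each decodable by itself in unit-variance Gaussian noise, we prove that
$$\sum_c\big(e^{\Delta(c)}-1\big)\le P .$$
No algebraic structure is assumed. As $P\to\infty$, lattice computation codes reach at least $3/\pi\approx0.955$ of this bound. For $P>1+\sqrt2$, a good computation code can have $\Delta>0$ on a prescribed set of gains if and only if the set is countable. For large $P$ and $0<\epsilon\le1$, the largest possible number of gains with $\Delta(c)\ge\epsilon$ is $\Theta(P/\epsilon)$. The upper bound is proved by turning decodability into a statement about polynomial interpolation with multiplicities.

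**Index Terms.** Function computation, code duality, multiple access channel, compute–forward, equivocation, interpolation determinant.

## I. Introduction

Consider two senders, each with power $P$, whose codewords reach two receivers:
$$Y_1=X_1+X_2+Z_1,\tag{1}$$
$$Y_2=X_1+cX_2+Z_2.\tag{2}$$
The noises are white Gaussian with variances $1$ and $N_2$. The first receiver wants the sum $X_1+X_2$, as a relay does in compute–forward [2], [3]. The second wants both codewords. One pair of codebooks has to serve both.

Zhu, Lim and Gastpar [1] call a computation code *good* if its sum rate exceeds the sum capacity of (1). They prove that when $c=1$, a good computation code fails at the second receiver for every $N_2$. They also show that this duality depends on the gain: for each integer $c\ge2$, certain nested linear codes serve both receivers at suitable noise levels. This leaves open how widely the failure of one code can spread. For instance, could a code lose a fixed positive rate on a whole interval of gains, at every noise level?

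Earlier work on this sensitivity concerns particular code families. Ordentlich and Erez [4] and Ordentlich, Erez and Nazer [5] studied multiple access with a shared linear or lattice code, and obtained rates that depend on how well $c$ is approximated by rationals. Lim et al. [6] and Sen and Kim [7] derived multiple access regions for random nested linear codes, and [7] also treats simultaneous computation and communication. For an arbitrary code one can count pairs of codewords, as in the standard proof of Marstrand's projection theorem [8]. Two distinct message pairs give the same value of $x_1+cx_2$ for at most one $c$. Hence, if there are $M$ message pairs and a random one shares its value with $k_c-1$ others on average, then
$$\sum_c(k_c-1)\le M-1.\tag{3}$$
At block length $n$ the right side is exponential in $n$. We know of no earlier bound on the set of failing gains that holds for arbitrary codes and does not depend on $n$.

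In this paper we prove such a bound. Roughly, for codes that can be decoded in Gaussian noise, one may take $n$th roots in (3) term by term, with $M^{1/n}$ replaced by its Shannon bound $1+P$. The bound accounts for near collisions as well as exact ones, and lattice codes come within five percent of it at high SNR. It follows that every good computation code can be converted, at an arbitrarily small cost in rate, into one that also serves the second receiver. This holds for all gains outside a countable set, provided $N_2$ is small enough.

The proof draws on three known ideas.

- An interpolation determinant is small when its points cluster. This is the method of Bombieri and Pila [9] and Laurent [10].
- High multiplicities can remove the dependence on dimension, as in the work of Dvir, Kopparty, Saraf and Sudan on Kakeya sets over finite fields [11].
- Packings of balls are related to interpolation with multiplicities [12], [13].

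We show that vanishing average error probability can take the place of a packing hypothesis, and that the resulting ratio of degree to multiplicity is essentially $1+P$.

Section II states and proves the sum rule. Section III constructs computation codes that nearly meet it, and Section IV lists what remains open. Logarithms are natural, and $Z$ denotes a standard Gaussian vector in $\mathbb R^n$.

## II. A Sum Rule over Channel Gains

A *code pair* of length $n$ and power $P>0$ consists of finite sets $\mathcal C_1^{(n)},\mathcal C_2^{(n)}\subset\mathbb R^n$ whose elements satisfy $\|x\|^2\le nP$. The codewords $X_1,X_2$ are independent and uniform on these sets. A *sequence* of code pairs is indexed by an infinite set of lengths. It has rates $(R_1,R_2)$ if $\frac1n\log|\mathcal C_k^{(n)}|\to R_k$. All error probabilities are averages over the codewords.

**Definition 1 (Reliable codes).** A sequence of code pairs is *reliable* if, for $k=1,2$, the codeword $X_k$ can be recovered from $X_k+Z$ with error probability tending to zero.

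**Definition 2 (Good computation codes [1]).** A sequence of code pairs is a *computation code* if $X_1+X_2$ can be recovered from (1) with error probability tending to zero. It is *good* if its rates satisfy $R_1+R_2>\frac12\log(1+2P)$.

Every computation code is reliable. Indeed, fix a codeword $x_2$ whose conditional error probability is at most the average. Add it to $X_1+Z$, decode the sum, and subtract $x_2$. The same works for $X_2$.

We write a gain $c\in\mathbb R\cup\{\infty\}$ as $c=\tan\theta$ with $\theta\in[0,\pi)$, and set
$$Y_{c,\sigma}=X_1\cos\theta+X_2\sin\theta+\sigma Z .$$
For finite $c$ this is a rescaling of (2) with $N_2=(1+c^2)\sigma^2$. A set of gains is *$\eta$-separated* if $|\sin(\theta-\theta')|\ge\eta$ for any two distinct members.

**Definition 3 (Residual equivocation).** For a sequence of code pairs, let
$$\Delta_n(c,\sigma)=\frac1nH(X_1,X_2\mid Y_{c,\sigma}),\qquad \Delta(c)=\inf_{\sigma>0}\ \liminf_{n\to\infty}\Delta_n(c,\sigma).$$

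If a reliable sequence has $\Delta(c)>0$, then by Fano's inequality it is not a multiple access code for (2) at any $N_2$. In this notation, the argument of [1] shows that every good computation code satisfies
$$\Delta(1)\ge R_1+R_2-\tfrac12\log(1+2P)>0 .$$

### A. Main results

**Theorem 1 (Sum rule).** Every reliable sequence of code pairs of power $P$ satisfies
$$\sum_{c\in\mathbb R\cup\{\infty\}}\big(e^{\Delta(c)}-1\big)\le P.\tag{4}$$
Moreover, for all $\eta\in(0,1]$ and $\gamma>0$ there is a $\sigma>0$, depending only on $P,\eta,\gamma$, such that every such sequence satisfies
$$\limsup_{n\to\infty}\ \sup_{T\ \eta\text{-separated}}\ \sum_{c\in T}\big(e^{\Delta_n(c,\sigma)}-1\big)\le P+\gamma.\tag{5}$$

In particular, at most $P/(e^\epsilon-1)$ gains have $\Delta(c)\ge\epsilon$, and $\Delta$ vanishes outside a countable set. This yields a counterpart of [1, Proposition 1] that starts from an arbitrary code.

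**Corollary 1.** Consider any good computation code with rates $(R_1,R_2)$. For all but countably many $c\in\mathbb R$ and every $\epsilon>0$, there exist $N_2>0$ and, for infinitely many $n$, integers $\ell_n$ and subcodes
$$\mathcal C_k'\subseteq\big(\mathcal C_k^{(n)}\big)^{\ell_n},\qquad k=1,2,$$
with the following properties. They have rates at least $R_k-\epsilon$, they form a good computation code for (1), and they form a multiple access code for (2).

**Remark 1.** The condition $\Delta(c)=0$ concerns rates. We do not claim that the unmodified code then has vanishing block error probability over (2). This is why Corollary 1 concatenates blocks and deletes codewords.

### B. Examples

**Example 1.** Let both codebooks achieve the point-to-point capacity. Then $\Delta(0)$ and $\Delta(\infty)$ are at least $\frac12\log(1+P)$, so the left side of (4) is at least $2(\sqrt{1+P}-1)$. This is $(1-o(1))P$ as $P\to0$. Thus no smaller multiple of $P$ works in (4) for all $P$.

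**Example 2.** There is no sum rule in terms of the rates alone. Drop the power constraint, and let both codebooks be $\{(nj,0,\dots,0):1\le j\le\lceil e^{nR}\rceil\}$. They are decodable in unit noise. For integers $(a,b)\ne(0,0)$, the vector $aX_1+bX_2$ takes at most $(|a|+|b|)\lceil e^{nR}\rceil$ values. Hence $\Delta(c)\ge R$ at every rational $c$.

**Example 3.** Let $c$ be a fading gain with a law that has no atoms, known at the receiver. Apply (5) with $\gamma=1$. For large $n$, a maximal $\eta$-separated subset of $\{c:\Delta_n(c,\sigma)\ge\epsilon\}$ has at most $(P+2)/(e^\epsilon-1)$ elements. So the set is covered by that many arcs, whose total probability is at most $\epsilon$ when $\eta$ is small. Therefore one noise level, depending only on $P$, $\epsilon$ and the law of $c$, gives $\Pr\{\Delta_n(c,\sigma)\ge\epsilon\}\le\epsilon$ for every reliable sequence and all large $n$.

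### C. Proofs

We attach to the code a polynomial $F(\zeta)$ in one complex variable. Real gains correspond to points of the unit circle. The point $\zeta=0$ corresponds to an imaginary gain, at which the users do not interfere. Reliability keeps $|F(0)|$ from being small (Lemma 1), while equivocation at a gain makes $|F|$ small near the corresponding point (Lemmas 2 and 3). The degree of $F$ limits how often that can happen.

**Notation.** Fix a reliable sequence and an integer $L\ge1$. Constants in $O(\cdot)$ depend only on $P$ and $L$, and the bounds hold for all sufficiently large $n$. Terms $o(\cdot)$ refer to $n\to\infty$. They may depend on the sequence and on $\sigma$, but not on the gains.

Let $\mathcal W=\mathcal C_1^{(n)}\times\mathcal C_2^{(n)}$, $M=|\mathcal W|$ and $W=(X_1,X_2)$. The converse to the Gaussian coding theorem gives $\log M\le n\log(1+P)+o(n)$. For $w=(x_1,x_2)\in\mathcal W$, put
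$$a_w=\sqrt{\tfrac{L+2}{2}}\,(x_1+ix_2)\in\mathbb C^n,\qquad\text{so that}\quad\|a_w\|^2\le(L+2)Pn .$$
Let $I_k$ be the set of multi-indices $\alpha\in\mathbb Z_{\ge0}^n$ with $|\alpha|\le k$, and set
$$m=Ln,\qquad D=m+\lceil(L+3)Pn\rceil,\qquad d=|I_m|=\binom{m+n}{n}.$$
The numbers $M$, $d$ and $|I_D|$ are all $e^{O(n)}$.

The monomials $\phi_\alpha(v)=v^\alpha/\sqrt{\alpha!}$ are orthonormal for the measure $d\mu=\pi^{-n}e^{-\|v\|^2}dv$ on $\mathbb C^n$. The Taylor series of an entire function in $L^2(\mu)$ is its orthogonal expansion in these monomials [14].

For $b\in\mathbb C^n$ write $b\cdot v=\sum_jb_jv_j$. Let $\Phi(b)$ be the $I_D\times I_D$ matrix whose row $\alpha$ lists the coefficients of $\phi_\alpha(v)e^{b\cdot v}$ on the monomials $\phi_\beta$, $\beta\in I_D$. Explicitly,
$$\Phi(b)_{\alpha\beta}=\binom{\beta}{\alpha}^{1/2}\frac{b^{\beta-\alpha}}{\sqrt{(\beta-\alpha)!}}$$
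if $\beta\ge\alpha$ coordinatewise, and the entry is zero otherwise. It follows that
$$\Phi(b+b')=\Phi(b)\Phi(b'),\qquad \Phi(\sigma b)_{\alpha\beta}=\sigma^{|\beta|-|\alpha|}\Phi(b)_{\alpha\beta},\qquad|\Phi(b)_{\alpha\beta}|\le2^{D/2}e^{\|b\|^2/2}.\tag{6}$$
The last bound uses $\binom\beta\alpha\le2^{|\beta|}$ and $\sum_\alpha|b^\alpha|^2/\alpha!=e^{\|b\|^2}$.

For $\zeta\in\mathbb C$, let $A(\zeta)$ be the matrix with rows indexed by $\mathcal W\times I_m$, columns indexed by $I_D$, and entries
$$A(\zeta)_{(w,\alpha),\beta}=\Phi(\bar a_w+\zeta a_w)_{\alpha\beta}.$$
Up to scaling of rows and columns, this matrix evaluates polynomials of degree at most $D$, with their derivatives of order at most $m$, at the points $\bar a_w+\zeta a_w$.

**Lemma 1 (Decoding implies interpolation).** There exist $r=(1-o(1))Md$ and an $r\times r$ minor $F(\zeta)$ of $A(\zeta)$ such that
$$|F(0)|\ge e^{-O(nr)},\qquad\deg F\le nr\big((L+3)P+o(1)\big).$$

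*Proof.* For every multi-index $\alpha$, define
$$\psi_{w,\alpha}(v)=e^{\bar a_w\cdot v-\|a_w\|^2/2}\,\phi_\alpha(v-a_w).$$
Since $|e^{\bar a\cdot v-\|a\|^2/2}|^2e^{-\|v\|^2}=e^{-\|v-a\|^2}$, these functions are orthonormal in $L^2(\mu)$ for each fixed $w$.

Let $\mathcal V_w\subset\mathbb C^n$ be the open Voronoi cell of $a_w$ among the points $a_{w'}$, and let $\chi_{w,\alpha}=\psi_{w,\alpha}\mathbf 1_{\mathcal V_w}$. Let $\Pi$ be the orthogonal projection onto the span of $\{\phi_\beta:\beta\in I_D\}$. In Steps 1 and 2, averages are taken over $(w,\alpha)\in\mathcal W\times I_m$.

*Step 1: the average of $\|\psi_{w,\alpha}-\chi_{w,\alpha}\|^2$ tends to zero.* Let $\omega$ be uniform on the unit sphere of $\mathbb C^n$ and independent of $W$, and put
$$p(t)=\Pr\{a_W+t\omega\notin\mathcal V_W\}.$$
The cell $\mathcal V_w$ is convex and contains $a_w$, so $p$ is nondecreasing.

Let $\tilde Z=\sqrt{(L+2)/2}\,(Z+iZ')$, where $Z'$ is an independent copy of $Z$. By reliability, $W$ can be decoded from $a_W+\tilde Z$. Nearest-neighbor decoding is optimal, so $\mathbb E\,p(\|\tilde Z\|)\to0$. Since $\Pr\{\|\tilde Z\|^2\ge(L+2)n\}\to\frac12$, we obtain
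$$p\big(\sqrt{(L+2)n}\big)\to0 .$$

Now let $\Xi$ have the density
$$\frac1d\sum_{\alpha\in I_m}|\phi_\alpha(v)|^2\,\pi^{-n}e^{-\|v\|^2}=\frac1d\sum_{k=0}^m\frac{\|v\|^{2k}}{k!}\,\pi^{-n}e^{-\|v\|^2}.$$
This density is radial, so the average we are estimating equals $\mathbb E\,p(\|\Xi\|)$. Under the component $\alpha$ of the mixture, $\|\Xi\|^2$ has a Gamma law with mean and variance $|\alpha|+n\le(L+1)n$. Chebyshev's inequality gives
$$\mathbb E\,p(\|\Xi\|)\le p\big(\sqrt{(L+2)n}\big)+\frac{L+1}{n}\to0 .$$

*Step 2: the average of $\|\psi_{w,\alpha}-\Pi\psi_{w,\alpha}\|^2$ tends to zero.* Drop the index $w$, and let $1_j$ be the $j$th unit multi-index. Direct calculation gives
$$\partial_j\psi_\alpha=\bar a_j\psi_\alpha+\sqrt{\alpha_j}\,\psi_{\alpha-1_j},\qquad v_j\psi_\alpha=a_j\psi_\alpha+\sqrt{\alpha_j+1}\,\psi_{\alpha+1_j}.$$
The operator $\mathcal N=\sum_jv_j\partial_j$ therefore satisfies
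$$\big(\mathcal N-|\alpha|-\|a\|^2\big)\psi_\alpha=\sum_j\Big(\bar a_j\sqrt{\alpha_j+1}\,\psi_{\alpha+1_j}+a_j\sqrt{\alpha_j}\,\psi_{\alpha-1_j}\Big).$$
The right side has squared norm $\sum_j|a_j|^2(2\alpha_j+1)$. By symmetry, $\alpha_j$ averages to at most $m/n=L$ over $I_m$. So this squared norm averages to at most $(2L+1)(L+2)Pn$.

On the other hand, $\mathcal N\phi_\beta=|\beta|\phi_\beta$, and $|\beta|>D$ implies $|\beta|-|\alpha|-\|a\|^2\ge Pn$. The left side thus has squared norm at least $(Pn)^2\|\psi_\alpha-\Pi\psi_\alpha\|^2$. Hence the average is $O(1/n)$.

*Step 3: singular values.* Let $\Psi,\Theta:\mathbb C^{Md}\to L^2(\mu)$ send the basis vector $(w,\alpha)$ to $\psi_{w,\alpha}$ and to $\chi_{w,\alpha}$, respectively. The cells are disjoint, so $\Theta^*\Theta$ is block diagonal. Each block is the Gram matrix of the restrictions of orthonormal functions to a cell, so its eigenvalues lie in $[0,1]$. By Step 1 the trace of $\Theta^*\Theta$ is $(1-o(1))Md$. Consequently $\|\Theta u\|\ge\frac34\|u\|$ on a subspace of codimension $o(Md)$.

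By Steps 1 and 2, the squared Hilbert–Schmidt norm of $\Theta-\Pi\Psi$ is $o(Md)$. So $\|(\Theta-\Pi\Psi)u\|\le\frac14\|u\|$ on another subspace of codimension $o(Md)$. On the intersection of these subspaces, $\|\Pi\Psi u\|\ge\frac12\|u\|$. Let $r$ be the dimension of the intersection.

The binomial theorem gives $\phi_\alpha(v-a)=\sum_{\alpha'\le\alpha}\Phi(-a)_{\alpha'\alpha}\,\phi_{\alpha'}(v)$. The coefficient vectors of the functions $\Pi\psi_{w,\alpha}$ are therefore the rows of $\Gamma A(0)$, where $\Gamma$ is block diagonal with entries $e^{-\|a_w\|^2/2}\Phi(-a_w)_{\alpha'\alpha}$. By (6), $\|\Gamma\|\le d\,2^{D/2}$. Hence the $r$th largest singular value of $A(0)$ is at least $1/(2\|\Gamma\|)\ge e^{-O(n)}$.

*Step 4: the minor.* By the Cauchy–Binet formula, the squared moduli of the $r\times r$ minors of $A(0)$ sum to the $r$th elementary symmetric function of its squared singular values. This sum is at least $e^{-O(nr)}$. There are at most $(Md\,|I_D|)^r=e^{O(nr)}$ such minors, so one of them has $|F(0)|\ge e^{-O(nr)}$.

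The entries of row $(w,\alpha)$ have degree at most $D-|\alpha|$ in $\zeta$. For $\alpha$ uniform on $I_m$, the numbers $\alpha_1,\dots,\alpha_n,m-|\alpha|$ are exchangeable, so $m-|\alpha|$ has mean $m/(n+1)$. Thus
$$\deg F\le r(D-m)+Md\,\frac{m}{n+1}=nr\big((L+3)P+o(1)\big).\qquad\blacksquare$$

**Lemma 2 (Equivocation implies clustering).** Given points $s_w\in\mathbb R^n$ for $w\in\mathcal W$, and $\sigma>0$, there is a partition of $\mathcal W$ into classes $G$ such that each set $\{s_w:w\in G\}$ lies in a closed ball of radius $2\sigma\sqrt n$, and
$$\frac1M\sum_G|G|\log|G|\ge H(W\mid s_W+\sigma Z)-o(n).$$

*Proof.* Repeatedly choose a ball of this radius that contains $s_w$ for as many unassigned $w$ as possible, and make those indices a class. Write $G(w)$ for the class of $w$.

Fix any ball $B$ of the same radius and an integer $t\ge1$. Just before the first class of size at most $t$ is formed, $B$ holds at most $t$ unassigned indices. So at most $t$ indices with $s_w\in B$ have $|G(w)|\le t$. If the indices with $s_w\in B$ are listed by increasing $|G(w)|$, the $j$th one therefore has $|G(w)|\ge j$. This gives
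$$\sum_{w:\,s_w\in B}\frac1{|G(w)|}\le1+\log M .$$

On the event $\|Z\|\le2\sqrt n$, the point $s_W$ lies in the ball centered at the output. Condition on whether this event occurs. When it does, apply Gibbs' inequality with weights proportional to $1/|G(w)|$ on that ball. We obtain
$$H(W\mid s_W+\sigma Z)\le\mathbb E\log|G(W)|+\log(1+\log M)+\log2+\Pr\{\|Z\|>2\sqrt n\}\log M .$$
The last three terms are $o(n)$. $\blacksquare$

**Lemma 3 (Clustering makes the minor small).** Let $F$ be as in Lemma 1. Let $0<\sigma\le1$, $c=\tan\theta$ and $\zeta_c=e^{-2i\theta}$. Uniformly over $|\zeta-\zeta_c|\le\sigma$,
$$\frac{\log|F(\zeta)|}{nr}\le-\Big(L\big(e^{\Delta_n(c,\sigma)}-1\big)-1-o(1)\Big)\log\frac1\sigma+O(1).$$

*Proof.* Put $s_w=x_1\cos\theta+x_2\sin\theta$ and take the partition of Lemma 2. The interpolation points are
$$b_w:=\bar a_w+\zeta a_w=\sqrt{2(L+2)}\,e^{-i\theta}s_w+(\zeta-\zeta_c)a_w .$$
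For each class $G$, let $b_G$ be one of the points $b_w$ with $w\in G$. For every $w\in G$ we can then write $b_w=b_G+\sigma u_w$, where $\|b_G\|$ and $\|u_w\|$ are $O(\sqrt n)$. By (6), row $(w,\alpha)$ of $A(\zeta)$ equals
$$\sum_{\beta\in I_D}\sigma^{|\beta|-|\alpha|}\,\Phi(u_w)_{\alpha\beta}\cdot\big(\text{row }\beta\text{ of }\Phi(b_G)\big),$$
and all entries of $\Phi(u_w)$ and $\Phi(b_G)$ have modulus at most $e^{O(n)}$.

Expand the determinant $F(\zeta)$ by linearity in each row. There are $|I_D|^r$ terms, one for each assignment of an index $\beta$ to every row. A term vanishes if two rows from the same class receive the same $\beta$. Apart from its power of $\sigma$, each term has modulus at most $r!\,e^{O(nr)}$, which is $e^{O(nr)}$ because $r=e^{O(n)}$. Hence
$$|F(\zeta)|\le e^{O(nr)}\,\sigma^{S-mr},\tag{7}$$
where $S$ is the minimum of $\sum|\beta|$ over the assignments that are injective within each class.

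Suppose that class $G$ contributes $r_G$ rows to $F$, so that $r_G\le d|G|$ and $\sum_Gr_G=r$. If $k$ is the $t$th smallest value of $|\beta|$ within a class, then $t\le\binom{k+n}{n}\le(k+n)^n/n!$. Since $d\ge m^n/n!$, this gives $k\ge m(t/d)^{1/n}-n$. Summing over $t$ and $G$ and then applying Jensen's inequality, we get
$$S+nr\ \ge\ \frac{mn}{n+1}\sum_Gr_G\Big(\frac{r_G}d\Big)^{1/n}\ \ge\ \frac{mnr}{n+1}\exp\Big(\frac1{nr}\sum_Gr_G\log\frac{r_G}d\Big).\tag{8}$$

Next use $x\log x\ge-1$ with $x=r_G/(d|G|)$:
$$\begin{aligned}\sum_Gr_G\log\frac{r_G}d&\ge\sum_Gr_G\log|G|-Md\\&\ge d\sum_G|G|\log|G|-(Md-r)\log M-Md\\&\ge nr\big(\Delta_n(c,\sigma)-o(1)\big).\end{aligned}$$
The last line follows from Lemma 2, $r=(1-o(1))Md$ and $\log M=O(n)$. Since $\Delta_n=O(1)$ and $m=Ln$, inequality (8) yields
$$S-mr\ge nr\Big(L\big(e^{\Delta_n(c,\sigma)}-1\big)-1-o(1)\Big).$$
Substituting this into (7) proves the lemma. $\blacksquare$

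*Proof of Theorem 1.* Let $T$ be $\eta$-separated, with $J=|T|$. Then $J\le\pi/\eta$, and the points $\zeta_c$ for $c\in T$ lie on the unit circle at mutual distances at least $2\eta$. Let $0<\sigma<\eta$.

Since $F(0)\ne0$, we can write $F(\zeta)=F(0)\prod_\xi(1-\zeta/\xi)$, where $\xi$ runs over the roots with multiplicity. By Jensen's formula, the mean of $\log|1-\zeta/\xi|$ over the circle $|\zeta-\zeta_c|=\sigma$ is
$$g_c(\xi)=\log\frac{\max(\sigma,|\zeta_c-\xi|)}{|\xi|}.$$
If $|\xi|\ge2$, then $g_c(\xi)\ge-\log2$ for every $c$. If $|\xi|<2$, then $g_c(\xi)\ge\log(\sigma/2)$ for every $c$, and $g_c(\xi)\ge\log(\eta/2)$ for all but at most one $c\in T$. In both cases,
$$\sum_{c\in T}g_c(\xi)\ge-\log\frac1\sigma-J\log\frac2\eta .$$
Summing over the roots gives
$$\sum_{c\in T}\ \max_{|\zeta-\zeta_c|=\sigma}\log|F(\zeta)|\ \ge\ J\log|F(0)|-(\deg F)\Big(\log\frac1\sigma+J\log\frac2\eta\Big).$$

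Bound the left side by Lemma 3 and the right side by Lemma 1, and divide by $Lnr\log(1/\sigma)$. For a constant $K=K(P,L)$, the result is
$$\sum_{c\in T}\big(e^{\Delta_n(c,\sigma)}-1\big)\le P+\frac{3P+J}{L}+\frac{KJ\log(2/\eta)}{\log(1/\sigma)}+o(1),$$
uniformly over $\eta$-separated sets $T$. Recall that $J\le\pi/\eta$. Choose $L$ so that the second term is at most $\gamma/2$, and then $\sigma$ so that the third is at most $\gamma/2$. This proves (5).

Any finite set $T$ of gains is $\eta$-separated for some $\eta$, and $\Delta(c)\le\liminf_n\Delta_n(c,\sigma)$ for every $\sigma$. So (5) gives $\sum_{c\in T}(e^{\Delta(c)}-1)\le P+\gamma$. Since $T$ and $\gamma$ are arbitrary, (4) follows. $\blacksquare$

*Proof of Corollary 1.* By Theorem 1 it suffices to treat gains with $\Delta(c)=0$, for which we use a standard random selection argument. We may assume that $R_1+R_2-2\epsilon>\frac12\log(1+2P)$. Choose $\sigma$ so that $\Delta_n(c,\sigma)\le\epsilon/4$ for infinitely many $n$, and keep only those $n$. Let $p_n$ be the computation error probability, and choose $\ell=\ell_n\to\infty$ with $\ell p_n\to0$.

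The nonnegative variable $\imath=-\log p(W\mid Y_{c,\sigma})$ has mean at most $n\epsilon/4$. It satisfies $\Pr\{\imath>\log M+t\}\le e^{-t}$, so its variance is $O(n^2)$. Over $\ell$ independent blocks, let the second receiver list all message pairs with posterior probability at least $e^{-\ell n\epsilon/2}$. The list has at most $e^{\ell n\epsilon/2}$ entries. By Chebyshev's inequality, it contains the true pair with probability tending to one.

Independently for $k=1,2$, let $\mathcal C_k'$ be a uniformly random subset of $(\mathcal C_k^{(n)})^\ell$ of size $\lceil e^{-\ell n\epsilon}|\mathcal C_k^{(n)}|^\ell\rceil$. Averaged over this choice, the transmitted pair is still uniform on the full product. Given that pair and the noise, any other pair lies in $\mathcal C_1'\times\mathcal C_2'$ with probability at most $2e^{-\ell n\epsilon}$. So, with probability tending to one, the true pair is the only list entry in $\mathcal C_1'\times\mathcal C_2'$. Blockwise computation at the first receiver has average error probability at most $\ell p_n$. Some choice of subsets therefore makes both error probabilities tend to zero. $\blacksquare$

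## III. Computation Codes That Fail at Many Gains

Theorem 1 uses only reliability. We now show that it remains close to best possible within the smaller class of good computation codes.

### A. Main results

The first result concerns the constant in (4). It uses classical lattice codes together with the duality argument of [1].

**Theorem 2 (Lattice codes).** For every $P>1+\sqrt2$ there is a good computation code with $R_1=R_2=\frac12\log P$ such that, for all coprime integers $a,b$,
$$e^{\Delta(b/a)}\ge\frac{P}{\sqrt{1+(a^2+b^2)P}}.\tag{9}$$
As $P\to\infty$, these codes satisfy $\sum_c(e^{\Delta(c)}-1)\ge(3/\pi-o(1))P$.

The second result shows that, among values at most $1$, every profile allowed by (4) can be met or exceeded once the budget $P$ is reduced by a constant factor.

**Theorem 3 (Prescribed equivocations).** There are absolute constants $\kappa,P_0>0$ with the following property. Let $P\ge P_0$, and let $1\ge\delta_1\ge\delta_2\ge\cdots>0$ be a finite or infinite sequence with $\sum_i\delta_i\le\kappa P$. Then there exist a good computation code of power $P$ and distinct gains $c_i$ with $\Delta(c_i)\ge\delta_i$ for all $i$.

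Taking all $\delta_i$ equal and comparing with Theorem 1 gives the following count.

**Corollary 2.** Let $P\ge P_0$ and $0<\epsilon\le1$. Over all good computation codes of power $P$, the largest number of gains with $\Delta(c)\ge\epsilon$ lies between $\lfloor\kappa P/\epsilon\rfloor$ and $P/(e^\epsilon-1)$.

The third result concerns where the failing gains can lie.

**Theorem 4 (Prescribed gains).** Let $P>1+\sqrt2$ and let $T$ be a set of gains. A good computation code of power $P$ with $\Delta(c)>0$ for all $c\in T$ exists if and only if $T$ is countable.

### B. Proofs

All lower bounds below hold even for a noiseless second receiver. They use
$$n\Delta_n(c,\sigma)\ge H(X_1,X_2)-H(X_1\cos\theta+X_2\sin\theta).\tag{10}$$
We write $B(t)$ for the closed ball of radius $t$ about the origin. By averaging over translates, some translate of any lattice $\Lambda$ has at least $\operatorname{vol}B(t)/\operatorname{covol}\Lambda$ points in $B(t)$.

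*Proof of Theorem 2.* By Poltyrev's theorem [15], [16], there are lattices $\Lambda_n\subset\mathbb R^n$ of covolume $(2\pi e+o(1))^{n/2}$ for which nearest-point decoding in the noise $Z$ has vanishing error probability. The ball $B(\sqrt{nP})$ has volume $(2\pi eP+o(1))^{n/2}$. We can therefore choose a codebook of rate $\frac12\log P$ inside its intersection with a translate of $\Lambda_n$. Let both users employ this codebook.

For integers $a,b$, the vector $V=aX_1+bX_2$ lies in a fixed translate of $\Lambda_n$, so it can be decoded from $V+Z$. The case $a=b=1$ shows that we have a computation code. It is good because $P^2>1+2P$.

Independence gives $\mathbb E\|V-\mathbb EV\|^2\le n(a^2+b^2)P$. By Fano's inequality,
$$H(V)\le I(V;V+Z)+o(n)\le\frac n2\log\big(1+(a^2+b^2)P\big)+o(n).$$
Together with (10), this proves (9).

Let $Q(x)$ count the coprime pairs $(a,b)$ with $a^2+b^2<x$, up to a common sign. Coprime pairs have density $6/\pi^2$, so $Q(x)\sim3x/\pi$. By (9),
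$$\sum_c\big(e^{\Delta(c)}-1\big)=\int_1^\infty\#\{c:e^{\Delta(c)}>t\}\,dt\ \ge\ \int_1^\infty Q\Big(\frac P{t^2}-\frac1P\Big)dt .$$
Divide by $P$ and apply Fatou's lemma. The lower limit is at least $\frac3\pi\int_1^\infty t^{-2}dt=\frac3\pi$. $\blacksquare$

The remaining proofs use time sharing among countably many blocks, with independent messages in different blocks. Given weights $\tau_j>0$ that sum to one, block $j$ receives length $\lfloor\tau_jn\rfloor$ if this is at least $\sqrt n$, and is omitted otherwise. Unused coordinates are set to zero.

Each fixed block then occupies a fraction tending to $\tau_j$, and the right side of (10) is additive over blocks. There are at most $\sqrt n$ blocks. So if the block error probabilities decay exponentially in the block length, with a common exponent, their sum tends to zero.

*Proof of Theorem 3.* Let $h$ be the largest integer such that $q=10^4h$ satisfies $(28q^2)^2\le P$. If $P_0$ is large, then $h\ge3$ and $h^4=\Theta(P)$.

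*One block.* For a block of length $\ell$, put $\rho=4\sqrt\ell$. The Minkowski–Hlawka theorem [17] gives a lattice $\Lambda\subset\mathbb R^\ell$ with minimum distance $\rho$ and covolume at most $\operatorname{vol}B(\rho)$. Let $\mathcal B$ consist of $q^\ell$ points of a translate $\Lambda+u$ that lie in $B(q\rho)$. For a parameter $\lambda\in[4q+1,4q+2]$, user $k$ sends
$$X_k=U_k+\lambda V_k,\qquad U_k,V_k\in\mathcal B .$$
Since $\lambda>2q$, the $q^{2\ell}$ codewords are distinct. Their norms are at most $(4q+3)q\rho\le28q^2\sqrt\ell\le\sqrt{\ell P}$.

With probability at least $1-e^{-\ell/2}$ we have $\|Z\|<\rho/2$, and then $\|U_1+U_2+Z\|<\lambda\rho/2$. In that case nearest-point decoding recovers first $V_1+V_2$ and then $U_1+U_2$, and hence the sum $X_1+X_2$.

*Failing gains.* For $\nu\in\{1,\dots,h\}^4$, let
$$c(\nu,\lambda)=-\frac{\nu_1+\nu_2\lambda}{\nu_3+\nu_4\lambda}.$$
At this gain, adding $(\nu_1t,\nu_2t,\nu_3t,\nu_4t)$ to $(U_1,V_1,U_2,V_2)$ leaves $X_1+cX_2$ unchanged.

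Some translate of $\Lambda$ has at least $5000^\ell$ points in $B(5000\rho)$. Subtracting one of them from the others shows that at least $5000^\ell$ vectors $t\in\Lambda$ satisfy $\|t\|\le10^4\rho$. For these $t$, the shifted quadruple lies in $\big((\Lambda+u)\cap B(2q\rho)\big)^4$. By sphere packing, this set has at most $(4q+1)^{4\ell}\le(5q)^{4\ell}$ elements. Therefore $X_1+cX_2$ takes at most
$$(5q)^{4\ell}/5000^\ell=q^{4\ell}/8^\ell$$
values. The block thus contributes at least $\ell\log8>2\ell$ to the right side of (10).

Keep only those $\nu$ whose entries have no common factor and satisfy $\nu_1\nu_4\ne\nu_2\nu_3$. Their number $N$ obeys
$$N\ge h^4\Big(1-\sum_{g\ge2}g^{-4}\Big)-h^3\ge\frac{h^4}2 .$$
They define distinct nonconstant rational functions of $\lambda$. Choose $\lambda_1,\lambda_2,\ldots\in[4q+1,4q+2]$ algebraically independent over $\mathbb Q$. Then all the gains $c(\nu,\lambda_j)$ are distinct.

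*Time sharing.* Choose $\kappa$ so that $\kappa P\le N$ for all $P\ge P_0$. Split the $\delta_i$ into consecutive groups of $N$, the last possibly shorter, and let $\mu_j$ be the first element of group $j$. By monotonicity,
$$\sum_j\mu_j\le1+\frac1N\sum_i\delta_i\le2 .$$
Give block $j$ the parameter $\lambda_j$ and the weight $\tau_j=\mu_j/\sum_{j'}\mu_{j'}$. The $N$ gains $c(\nu,\lambda_j)$ then have $\Delta\ge2\tau_j\ge\mu_j$, which suffices for every member of group $j$.

The result is a computation code with sum rate $4\log q=\log P-O(1)$, where the constant is absolute. It is good if $P_0$ is large enough. $\blacksquare$

*Proof of Theorem 4.* Necessity follows from Theorem 1. For sufficiency, choose $P'<P$ with $\log P'>\frac12\log(1+2P)$. In block $0$, use the code of Theorem 2 with power $P'$. By (9), this block gives positive equivocation at the gains $0,\pm1,\infty$.

Enumerate the other members of $T$ as $c_1,c_2,\dots$. By the Gilbert–Varshamov bound, for each length $\ell$ there is a code in $\{0,1\}^\ell$ with $\lceil2^{0.9\ell}\rceil$ words and minimum distance at least $0.01\ell$. In block $j$, the users choose words $U_1,U_2$ from this code and send
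$$X_1=A_jc_jU_1,\qquad X_2=A_jU_2 .$$
Since $c_j\notin\{0,\pm1\}$, we can choose $A_j$ so that the numbers $0$, $A_j$, $A_jc_j$ and $A_j(1+c_j)$ are at least $6$ apart.

The first receiver then identifies both bits in every coordinate where the noise has magnitude below $3$. This condition fails with probability less than $0.003$, independently across coordinates. By Hoeffding's inequality, it fails in fewer than $0.005\ell$ coordinates except with exponentially small probability. In that case both words, and hence the sum, are recovered.

At the gain $c_j$ we have $X_1+c_jX_2=A_jc_j(U_1+U_2)$, which takes at most $3^\ell$ values. By (10),
$$\Delta(c_j)\ge\tau_j(1.8\log2-\log3)>0 .$$
Finally, choose the weights $\tau_j>0$ for $j\ge1$ so small that
$$\sum_{j\ge1}\tau_jA_j^2(1+c_j^2)\le P-P'\qquad\text{and}\qquad\tau_0\log P'>\tfrac12\log(1+2P).$$
The first condition enforces the power constraint, and the second makes the code good. $\blacksquare$

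## IV. Discussions

The duality of [1] forces a good computation code to lose a positive rate at the matched gain. For two real users with equal power constraints, our results show how far such a loss can extend to other gains. It can occur on any prescribed countable set when $P>1+\sqrt2$, and never on an uncountable one. Its total, measured as in (4), is at most the signal-to-noise ratio, and lattice codes use almost all of this allowance at high SNR.

Three questions remain.

1. We have not determined the optimal constant in (4) at high SNR. It lies between $3/\pi$ and $1$.
2. The noise level that our proof provides in (5) is uniform over codes but extremely small. The right tradeoff between $\sigma$ and the measure of the failing gains is not settled here.
3. The proof places the two real users on the real and imaginary axes. Complex gains, or more than two users, would need a different starting point.
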